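# VERNIER: AN OPTIMIZER THAT MAKES Q-LEARNING MINIMAX OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimizers for reinforcement learning are proposed as drop-in replacements: the loss stays the same, and only the rule that turns gradients into steps changes. We determine what a coordinatewise replacement can achieve for synchronous tabular Q-learning. With effective horizon $H$ and accuracy $\varepsilon$, gradient descent needs about $H^4/\varepsilon^2$ steps, while the statistical limit is $H^3/\varepsilon^2$. We first show that the extra factor is unavoidable for every *monotone* optimizer, meaning one whose iterates never decrease when its past targets increase. A single MDP defeats all of them, whatever their memory, nonlinearity, schedule, or output rule. We then introduce Vernier, an optimizer that attains $\tilde O(H^3/\varepsilon^2)$ at every accuracy. Each coordinate sees only its own scalar gradient, and no transition is evaluated twice. Vernier takes steps of a fixed size, which keeps its checkpoints on a lattice. One gradient then reveals both the value of the next state and how far its greedy action has moved. A variant tolerates arbitrary bounded reward noise and, for $\varepsilon\le1$, is optimal up to logarithms with a constant number of registers per parameter.

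## 1 INTRODUCTION

In reinforcement learning, an optimizer chases a target computed from its own parameters. The Ano optimizer (Anonymous, 2027) was designed on the premise that this changes what a good update rule is. Its authors argue that averaging gradients costs progress when the target moves, and that momentum should select the direction of a step without setting its length. Their mechanistic analysis fixes the gradient statistics, and they identify the closed loop as something their diagnostics do not capture. This leaves a basic question: can changing only the optimizer improve the sample complexity of reinforcement learning?

Tabular Q-learning makes the question precise. It is gradient descent on a squared error with a bootstrapped target. With standard step sizes it needs $\tilde\Theta(H^4/\varepsilon^2)$ samples per state-action pair (Li et al., 2024), whereas the minimax rate is $\tilde\Theta(H^3/\varepsilon^2)$ (Azar et al., 2013; Li et al., 2020). Known methods that close the gap on all MDPs use information that an optimizer does not receive. They either record next states to build a model, or evaluate two value functions on the same transition to cancel its noise (Sidford et al., 2018; Wainwright, 2019; Jin et al., 2024).

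We show that this information is unnecessary. We also show that an optimizer which does without it must sometimes respond to a higher target with a lower iterate.

**Contributions.**

- **Every monotone optimizer needs $\Omega(H^4/\varepsilon^2)$ steps.** The class includes nonlinear and time-varying rules with unlimited memory, and the bound survives any coordinatewise correction of the output (Section 2).
- **Fixed-size steps make the motion of the target observable.** This gives variance reduction from single gradients, through the maximum over actions (Section 3).
- **The resulting optimizer is minimax optimal up to logarithms at every accuracy.** To our knowledge, no coordinatewise optimizer was known to improve on the $H^4$ dependence over all MDPs (Section 4).

## 2 Where Monotone Smoothing Costs a Horizon

**Notation.** A finite MDP has $d$ state-action pairs $i=(s,a)$, called coordinates. Action sets may depend on the state. The transition kernel is $P$, the rewards are $r\in[0,1]^d$, the discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. For a table $X\in\mathbb R^d$, write
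$$MX(s)=\max_aX(s,a),\qquad TX=r+\gamma PMX .$$
The Bellman operator $T$ is order preserving and a $\gamma$-contraction in $\|\cdot\|_\infty$, with fixed point $Q^*$. Inequalities between tables are coordinatewise. A *supersolution* is a table with $X\ge TX$; every supersolution satisfies $X\ge Q^*$. The notation $\tilde O$ hides logarithms of $H,1/\varepsilon,d,1/\delta$.

### 2.1 What an Optimizer Sees

At step $t$ the optimizer plays a table $X_t$. Each coordinate draws a fresh independent next state $s_t(i)\sim P(\cdot\mid i)$, which defines a target and a gradient:
$$y_t(i)=r(i)+\gamma MX_t(s_t(i)),\qquad g_t(i)=X_t(i)-y_t(i).$$
Q-learning is the update $X_{t+1}=X_t-\eta_tg_t$. A coordinate knows its own iterate, so observing $g_t(i)$ is equivalent to observing $y_t(i)$.

**Definition 2.1 (Coordinatewise optimizer).** An $N$-step optimizer consists of measurable maps $\Phi_1,\dots,\Phi_N,\Psi$, common to all coordinates, with iterates and output
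$$X_t(i)=\Phi_t\big(y_1(i),\dots,y_{t-1}(i)\big),\qquad \hat Q(i)=\Psi\big(y_1(i),\dots,y_N(i)\big).$$
The maps may depend on $\gamma,\varepsilon,\delta,d$ and on a shared random seed independent of the transitions.

SGD, Adam, Lion, and Ano all have this form. A coordinate is not told which next state was drawn, or which other coordinates belong to its state.

**Definition 2.2 (Monotone optimizer).** An optimizer is monotone if, for every seed, each $\Phi_t$ is nondecreasing in each argument. The output map $\Psi$ is unrestricted.

The following rules are monotone (Appendix B.4):

- gradient descent with any schedule $\eta_t\in[0,1]$, with or without clipping or a Huber loss;
- its versions with minibatches, iterate averaging, anchoring, or a delayed target table;
- momentum $\beta$ with $\eta\le(1-\sqrt\beta)/(1+\sqrt\beta)$, which is about $0.026$ at $\beta=0.9$;
- sign descent with a constant step.

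### 2.2 Monotone Optimizers Cannot Beat Gradient Descent

**Theorem 2.3 (Monotone barrier).** *There are absolute constants $c,H_0>0$ with the following property. For every $H\ge H_0$ and $0<\varepsilon\le cH$, there is an MDP with $d\le(H^3/\varepsilon^2)^{20}$ on which every monotone optimizer with $N\le cH^4/\varepsilon^2$ satisfies*
$$\mathbb P\big(\|\hat Q-Q^*\|_\infty>\varepsilon\big)\ge 0.9 .$$

For $\varepsilon\le1$, ordinary Q-learning matches this bound up to logarithms (Li et al., 2024, Theorem 2).

**Why the signal is lost.** The MDP has order $H$ layers. An advantage of order $\varepsilon$ enters at the bottom and competes in each layer with many independent decoy actions. A change of order $\varepsilon/H$ that lasts $H^3/\varepsilon^2$ steps is within the noise, so some decoy conceals it. Monotonicity prevents higher layers from restoring what was concealed. After enough layers, the better and the worse action at the root receive *identical* gradients. No final bias correction can then separate them.

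## 3 Vernier: Reading Target Motion from the Gradient

Vernier (Algorithm 1) maintains an upper estimate $Y_k$ of the expected target $TQ_k$. The difference $m_k=Q_k-Y_k$ plays the role of momentum. It decides whether a coordinate moves and has no influence on the length of the move.

For $n\ge2$ observations with mean $\bar x$ and unbiased sample variance $\hat\sigma^2$, define
$$\mathrm{UCB}_b=\bar x+\hat\sigma\sqrt{2L/n}+4bL/n .$$
This needs only a first-moment and a second-moment accumulator.

> **Algorithm 1** Vernier (run separately at each coordinate)
>
> Play $0$ once and record the target as $r$. Set $Q\leftarrow H$.
> For each stage $u=H,H/2,\dots,H/2^{R-1}$:
>
> 1. Set $h\leftarrow u/K$ and $Q_0\leftarrow Q$.
> 2. Play $Q_0$ for $n_0=\lceil1600H^3L/u^2\rceil$ steps. Let $Y_0$ be the $\mathrm{UCB}_H$ of the targets.
> 3. For each round $k=0,\dots,K-1$:
>    - If $k\ge1$, let $\ell$ be the largest power of two dividing $k$, and set $Y_k\leftarrow Y_{k-\ell}+\mathrm{Probe}(Q_{k-\ell},Q_k,\ell)$.
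>    - Set $m_k\leftarrow Q_k-Y_k$ and $Q_{k+1}\leftarrow Q_k-h\,\mathbf 1\{m_k\ge h\}$.
> 4. Set $Q\leftarrow Q_K$.
>
> Output $Q$.

**Defaults.** Let $K$ be the smallest power of two with $K\ge32H$. Set $J=\log_2K$, $R=\lceil\log_2(H/\varepsilon)\rceil$, and $L=\ln(4dRK/\delta)$. Let $\kappa$ be the smallest power of two with $\kappa\ge144J^2L$.

### 3.1 Fixed Steps Make Displacement Observable

Every call $\mathrm{Probe}(U,W,\ell)$ has
$$U,W\in h\mathbb Z^d,\qquad 0\le Z:=U-W\le\ell h. \tag{1}$$
Its task is to estimate $TW-TU$. Subtracting targets observed at $W$ and at $U$ would be too noisy, because they come from different next states. Vernier plays a point between the two checkpoints instead.

Let $q=2\kappa\ell$. Draw a shared $p$ uniformly from the odd integers in $(0,q)$, and play $X=W+(p/q)Z$. From the target $y$, compute
$$z=\Big(p^{-1}\cdot\frac{q\,(y-r)}{\gamma h}\Big)\bmod q, \tag{2}$$
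where $p^{-1}$ is the inverse of $p$ modulo $q$.

**Proposition 3.1 (Lattice readout).** *Assume (1), and let $s$ be the unobserved next state. Then (2) is well defined, and $hz=Z(s,a)$ for every action $a$ maximizing $X(s,\cdot)$. Writing $\phi_p(s)$ for this value,*
$$\big|\,\mathbb E_p\phi_p(s)-(MU-MW)(s)\big|\le h/\kappa .$$

Probe repeats this experiment $\kappa\ell$ times. It returns $h/\kappa$ plus the $\mathrm{UCB}_{\ell h}$ of the observations $-\gamma hz$.

**Fixed steps alone do not suffice.** Suppose $Y_k$ were a fresh minibatch mean plus a fixed bonus. The rule would then be monotone, because two ordered runs on the same lattice cannot cross. Theorem 2.3 would apply to it.

### 3.2 A Readout That Tolerates Reward Noise

Equation (2) relies on deterministic rewards. Suppose instead that the target is $y=\hat r+\gamma MX(s)$, where $\hat r\in[0,1]$ has mean $r(i)$ and may be correlated with $s$. The pair $(\hat r,s)$ is drawn afresh from a fixed law at each step.

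Let $w=8+\ell h$, and round $U$ down to three coarse grids:
$$b_0=w\lfloor U/w\rfloor,\qquad b_1=2w\lfloor U/(2w)\rfloor,\qquad b_2=w+2w\lfloor (U-w)/(2w)\rfloor .$$
For each $\alpha\in\{0,1,2\}$ and $F\in\{U,W\}$, play $b_\alpha+(F-b_\alpha)/16$ once. Let $o_\alpha^F$ be the resulting target minus the nearest multiple of $\gamma w$. Combine the six observations as
$$\Xi=16\big[(o_1^W-o_1^U)+(o_2^W-o_2^U)-(o_0^W-o_0^U)\big].$$

**Proposition 3.2 (Coarse readout).** *If $0\le U-W\le\ell h$, then $\mathbb E\,\Xi=TW-TU$ and $|\Xi|\le48w$.*

The range of $\Xi$ does not depend on how widely the values of the next states vary. *Coarse Vernier* is Algorithm 1 without its initial step and with a new Probe. This Probe returns $h/(2J)$ plus the mean of $\lceil2\cdot96^2J^2Lw^2/h^2\rceil$ independent copies of $\Xi$.

## 4 Sample-Complexity Guarantee

**Theorem 4.1 (Vernier is minimax optimal).** *Let $\varepsilon\in(0,H)$ and $\delta\in(0,1)$. Vernier is a coordinatewise optimizer that stores $O(\log H)$ numbers per coordinate and takes*
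$$N=O\Big(\frac{LH^3}{\varepsilon^2}+LRH\log^3H\Big)=\tilde O\Big(\frac{H^3}{\varepsilon^2}\Big)$$
*steps. On every MDP, with probability at least $1-\delta$, all its iterates lie in $[0,H]^d$ and $Q^*\le\hat Q\le Q^*+\varepsilon$.*

The proof traces the final error backward along a trajectory of the MDP. A probe spanning $\ell$ rounds can have variance of order $(\ell h)^2$ at one coordinate. The main step shows that, averaged along this trajectory, its variance is only of order $\ell h^2$. About $\ell$ samples per probe therefore suffice, and all probes of a stage together cost $\tilde O(H)$ steps.

**Theorem 4.2 (Noisy rewards).** *Under the reward model of Section 3.2, Coarse Vernier takes $\tilde O(H^3/\varepsilon^2+H^2)$ steps. With probability at least $1-\delta$, its iterates are $O(H)$ in absolute value, $Q^*\le\hat Q\le Q^*+\varepsilon$, and every policy greedy for $\hat Q$ is $\varepsilon$-optimal. If round $k$ uses $\ell=k$, the same conclusions hold with $O(1)$ numbers per coordinate and $\tilde O(H^3/\varepsilon^2+H^3)$ steps.*

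| Result | Object | Steps | Matches the minimax rate for |
|---|---|---|---|
| Theorem 2.3 | any monotone optimizer | $\Omega(H^4/\varepsilon^2)$ | no $\varepsilon\le cH$ |
| Theorem 4.1 | Vernier | $\tilde O(H^3/\varepsilon^2)$ | all accuracies |
| Theorem 4.2 | Coarse Vernier | $\tilde O(H^3/\varepsilon^2+H^2)$ | $\varepsilon\le\sqrt H$ |
| Theorem 4.2 | constant-state variant | $\tilde O(H^3/\varepsilon^2+H^3)$ | $\varepsilon\le1$ |

Table 1: What each result covers, up to logarithmic factors.

## 5 Related Work

**Lower bounds for Q-learning.** Thrun & Schwartz (1993) identified the overestimation caused by maximizing over noisy values. Li et al. (2024) turned it into a $\tilde\Omega(H^4/\varepsilon^2)$ bound for Q-learning with constant or rescaled linear step sizes, using four states and two actions. Theorem 2.3 needs a polynomially large MDP, but it covers all monotone rules and loses no logarithm. Its layer-by-layer concealment is in the spirit of zero-chain constructions (Arjevani et al., 2023).

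**Variance-reduced value iteration.** We take halving stages and one-sided estimates from Sidford et al. (2018), and total-variance arguments from Azar et al. (2013). Wainwright (2019) brought variance reduction to Q-learning. Jin et al. (2024) combined truncated steps with recursive estimates of target differences and obtained $\tilde O(H^3/\varepsilon^2+H^2)$ samples per pair; our outer loop is closest to theirs. A recent preprint (arXiv:2612.20059) obtains optimal model-free sample complexity and also descends through supersolutions in halving stages. These methods have access to sampled next states, and we claim no new rate under that access. Our contribution is to attain the rate under Definition 2.1.

**Related devices.** Arnold et al. (2019) transport past gradients with one query per sample, which is exact for quadratics with a common Hessian. The maximum in the Bellman operator breaks that linearity. Sampling a derivative on a segment to estimate a difference is used in nonsmooth optimization (Cutkosky et al., 2023). Carrying a message in a residue modulo a lattice is the idea of quantization index modulation (Chen & Wornell, 2001); here the message must also pass through a maximum. The dyadic checkpoints follow the binary counter of Dwork et al. (2010).

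## 6 Limitations

**The model is tabular and synchronous.** Both readouts rely on parameters being action values. We make no claim about neural networks, and we have not optimized constants or run experiments.

**The barrier does not cover every familiar optimizer.** Adam, Ano, and underdamped momentum are not monotone in general. Theorem 2.3 shows that a violation of monotonicity is necessary to improve on $H^4$. It does not say whether theirs is useful.

**The guarantees differ at coarse accuracy.** Theorem 4.1 concerns the estimation of $Q^*$ with deterministic rewards. For noisy rewards and for the greedy policy, our bounds match the minimax rate only when $\varepsilon\le\sqrt H$.

## 7 Conclusion

For tabular Q-learning, the choice of optimizer is worth one factor of the horizon, up to logarithms. No monotone rule obtains this factor. Vernier obtains it from the ordinary gradient stream, by using momentum only to decide when to move and using the resulting lattice to measure how the target has moved.

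## A Appendix Roadmap

Appendix B proves the lower bound. Appendix C proves the two readout propositions. Appendix D proves Theorems 4.1 and 4.2.

## B Monotone Barrier: Proof of Theorem 2.3

### B.1 The Instance

By Stirling's formula, there is an absolute $c_1\in(0,1)$ such that $4^{-a}\binom{2a}{a-j}\ge c_1/\sqrt a$ for all integers $a\ge1$ and $0\le j\le\sqrt a$. Set
$$D=\lfloor H/10\rfloor,\qquad n=\Big\lfloor\frac{c_1^2H^2D}{25\varepsilon^2}\Big\rfloor,\qquad A=n^{16}.$$
For small $c$ and large $H_0$, we have $n\ge D$ and $Dn\ge cH^4/\varepsilon^2$. In particular, $n$ exceeds any prescribed constant. It suffices to treat $N\le Dn$.

There are two absorbing states with one action each: *win*, with reward $1$, and *lose*, with reward $0$. All other rewards are $0$. For an integer $z\ge0$, let $\mathsf C_0^-(z)$ denote *win* if $z>Dn$ and *lose* otherwise. Let $\mathsf C_0^+(z)=\mathsf C_0^-(z+D)$.

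For each layer $1\le l\le2D$ and position $0\le z\le(2D-l)n+D$, add four states. Below, $\xi\sim\mathrm{Bin}(n,1/2)$.

- $\mathsf G_l^-(z)$ has $A$ identical actions, each leading to $\mathsf C_{l-1}^-(z+\xi)$.
- $\mathsf G_l^+(z)$ has one action, leading to $\mathsf C_{l-1}^+(z+\xi)$.
- $\mathsf C_l^-(z)$ has one action leading deterministically to $\mathsf G_l^-(z')$ for each $0\le z'\le z$.
- $\mathsf C_l^+(z)$ has the same actions as $\mathsf C_l^-(z)$, and one more leading to $\mathsf G_l^+(z)$.

A root state has two actions, leading to $\mathsf C_{2D}^+(0)$ and $\mathsf C_{2D}^-(0)$. There are $O(n^3)$ states, so $d\le n^{20}$ for large $n$.

Let $S_l\sim\mathrm{Bin}(ln,1/2)$. By induction on $l$, the optimal values of $\mathsf C_l^-(z)$ and $\mathsf C_l^+(z)$ are
$$\gamma^{2l}H\,\mathbb P(z+S_l>Dn)\quad\text{and}\quad\gamma^{2l}H\,\mathbb P(z+D+S_l>Dn).$$
Indeed, both expressions are nondecreasing in $z$, and the second dominates the first. Since $\gamma^{4D+1}\ge1/2$ and $D\le\sqrt{Dn}$, the two root entries of $Q^*$ differ by
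$$\gamma^{4D+1}H\,\mathbb P(Dn-D<S_{2D}\le Dn)\ \ge\ \frac{c_1H}{2}\sqrt{D/n}\ >\ 2\varepsilon. \tag{3}$$

### B.2 Decoys Conceal a Unit Shift

**Lemma B.1.** *Let $\xi,\xi^{(1)},\dots,\xi^{(A)}$ be independent vectors of the same length, with i.i.d. $\mathrm{Bin}(n,1/2)$ entries. Let $\tau$ be a fixed 0/1 vector with at most $n$ ones, and let $F$ be any real function on the support of $\xi$. With probability at least $1-n2^{-n}-e^7n^{-8}$, the vector $\xi+\tau$ lies in that support and*
$$F(\xi+\tau)\le\max_{a\le A}F(\xi^{(a)}).$$

*Proof.* The vector leaves the support with probability at most $n2^{-n}$. On $\{0,\dots,n\}$, the law of one shifted entry has density $x/(n-x+1)$ with respect to $\mathrm{Bin}(n,1/2)$. For $B\sim\mathrm{Bin}(n,1/2)$, the second moment of this density equals
$$\mathbb E\Big[\Big(\frac{n+1}{B}-1\Big)\mathbf 1\{B\ge1\}\Big].$$
For $B\ge1$ we have $\frac1B\le\frac1{B+1}+\frac3{(B+1)(B+2)}$. Also,
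$$\mathbb E\frac1{B+1}\le\frac2{n+1},\qquad\mathbb E\frac1{(B+1)(B+2)}\le\frac4{(n+1)(n+2)}.$$
The second moment is therefore at most $1+12/(n+2)+2^{-n}\le1+13/n$. By independence, the density of $\xi+\tau$ has second moment at most $e^{13}$.

By exchangeability, $F(\xi)>\max_aF(\xi^{(a)})$ has probability at most $1/A$. By Cauchy–Schwarz, the corresponding event for $\xi+\tau$, within the support, has probability at most $\sqrt{e^{13}/A}\le e^7n^{-8}$. □

### B.3 The Advantage Disappears

Fix the seed and write $V_t=MX_t$. Two coordinates with the same reward and the same deterministic successor receive the same targets, so they have the same iterates. Monotonicity and induction on $t$ also give $V_t(\textit{lose})\le V_t(\textit{win})$. Hence, on every sample path and in every layer,
$$V_t(\mathsf C_l^-(z))\text{ is nondecreasing in }z,\qquad V_t(\mathsf C_l^+(z))\ge V_t(\mathsf C_l^-(z)). \tag{4}$$

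Define
$$\theta_l(t)=\min\big\{D,\ \max\{0,\ D+\lceil t/n\rceil-l\}\big\}.$$
Let $\mathcal A_l$ be the event that
$$V_t(\mathsf C_l^+(z))\le V_t\big(\mathsf C_l^-(z+\theta_l(t))\big)\quad\text{for all }t\le N\text{ and }0\le z\le(2D-l)n. \tag{5}$$
The event $\mathcal A_0$ always holds, because $\theta_0\equiv D$.

Let $l\ge1$. Condition on all transitions drawn in the layers below $l$, and suppose $\mathcal A_{l-1}$ holds. These transitions determine all iterates in those layers, and they are independent of the transitions in layer $l$.

Fix $z\le(2D-l)n$ and $k\le t\le N$. Put $\theta=\theta_l(t)$ and, for $j<k$, put $\tau_j=\mathbf 1\{\lceil j/n\rceil=\lceil t/n\rceil\}$. Then $\tau$ has at most $n$ ones, and
$$\theta_{l-1}(j)\le\theta+\tau_j .$$
Define
$$F(x)=\Phi_k\Big(\big(\gamma V_j(\mathsf C_{l-1}^-(z+\theta+x_j))\big)_{j<k}\Big).$$
If $\xi^{(a)}$ lists the draws of action $a$ at $\mathsf G_l^-(z+\theta)$, then
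$$V_k(\mathsf G_l^-(z+\theta))=\max_aF(\xi^{(a)}).$$

Let $\xi$ list the draws at $\mathsf G_l^+(z)$, and suppose $\xi+\tau$ lies in the support. By $\mathcal A_{l-1}$ and (4), the $j$-th target at this state satisfies
$$\gamma V_j(\mathsf C_{l-1}^+(z+\xi_j))\le\gamma V_j(\mathsf C_{l-1}^-(z+\theta+\xi_j+\tau_j)).$$
Monotonicity of $\Phi_k$ gives $V_k(\mathsf G_l^+(z))\le F(\xi+\tau)$. Lemma B.1 now shows that
$$V_k(\mathsf G_l^+(z))\le V_k\big(\mathsf G_l^-(z+\theta_l(t))\big) \tag{6}$$
except with probability $n2^{-n}+e^7n^{-8}$.

Suppose (6) holds for all such $z,k,t$. By monotonicity of $\Phi_t$, the action leading to $\mathsf G_l^+(z)$ has, at time $t$, an iterate no larger than that of the action leading to $\mathsf G_l^-(z+\theta_l(t))$. The latter action is available at $\mathsf C_l^-(z+\theta_l(t))$. So is a copy of every other action of $\mathsf C_l^+(z)$. Thus $\mathcal A_l$ holds.

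There are at most $2D\cdot2Dn\cdot(Dn)^2\le4n^7$ tuples $(l,z,k,t)$. Therefore $\mathcal A_{2D}$ fails with probability at most $4n^7(n2^{-n}+e^7n^{-8})$, which is below $0.1$ for large $n$.

For $t\le Dn$ we have $\theta_{2D}(t)=0$. On $\mathcal A_{2D}$, (4) and (5) give $V_t(\mathsf C_{2D}^+(0))=V_t(\mathsf C_{2D}^-(0))$ for every $t\le N$. The two root coordinates then receive identical targets and produce the same output. By (3), one of them has error greater than $\varepsilon$. Averaging over the seed completes the proof. □

### B.4 Examples of Monotone Rules

If $\psi$ is nondecreasing and 1-Lipschitz and $\eta\in[0,1]$, then $x-\eta\psi(x-y)$ is nondecreasing in both $x$ and $y$. This covers gradient descent, clipping, and the Huber loss. Composition, delay, and nonnegative averaging preserve monotonicity.

Momentum satisfies
$$x_{t+1}=(1+\beta-\eta(1-\beta))x_t-\beta x_{t-1}+\eta(1-\beta)y_t .$$
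Under the stated bound on $\eta$, both characteristic roots are real and nonnegative. Every past target therefore has a nonnegative coefficient.

For sign descent with $\mathrm{sign}(0)=1$, two runs from the same point always differ by a multiple of $2\eta$. Runs with ordered targets therefore cannot cross.

## C Readout Proofs

### C.1 Proof of Proposition 3.1

For any maximizing action $a$,
$$\frac{q(y-r)}{\gamma h}=q\,\frac{W(s,a)}h+p\,\frac{Z(s,a)}h .$$
Both fractions on the right are integers by (1). Since $q$ is a power of two, $p$ is invertible modulo $q$. Since $0\le Z(s,a)/h\le\ell<q$, equation (2) returns $Z(s,a)/h$.

The function $f(\lambda)=M(W+\lambda Z)(s)$ is convex with slopes in $[0,\ell h]$, and $\phi_p(s)$ is a subgradient at $p/q$. The cells $[(p-1)/q,(p+1)/q]$ partition $[0,1]$. Inside each cell, $f'$ differs from $\phi_p(s)$ by at most the increase of $f'$ across that cell. These increases sum to at most $\ell h$. Hence $\mathbb E_p\phi_p(s)$ differs from $\int_0^1f'=(MU-MW)(s)$ by at most $2\ell h/q=h/\kappa$. □

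### C.2 Proof of Proposition 3.2

For a state $s$, let $F_\alpha(s)$ be the maximum of $F(s,a)$ over the actions with $b_\alpha(s,a)=Mb_\alpha(s)$. The offsets $(F-b_\alpha)/16$ lie in $[-w/16,w/8]$, while distinct values of $b_\alpha$ differ by at least $w$. The played table therefore has maximum
$$Mb_\alpha(s)+\big(F_\alpha(s)-Mb_\alpha(s)\big)/16 .$$
Since $0\le\hat r/\gamma\le2\le w/4$, the multiple of $\gamma w$ nearest to the target is $\gamma Mb_\alpha(s)$. Thus
$$o_\alpha^F=\hat r+\gamma\big(F_\alpha(s)-Mb_\alpha(s)\big)/16,\qquad 16\,\mathbb E[o_\alpha^W-o_\alpha^U]=\gamma P(W_\alpha-U_\alpha).$$
Each $b_\alpha$ is a nondecreasing function of $U$, so $U_\alpha=MU$.

It remains to show that $W_1+W_2-W_0=MW$. Give action $a$ the index $\lfloor U(s,a)/w\rfloor$, and let $j$ be the largest index at $s$. An action maximizing $W(s,\cdot)$ has $U(s,a)\ge MW(s)\ge MU(s)-w$, so its index is $j$ or $j-1$.

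One of the grids $b_1,b_2$ merges the indices $j-1$ and $j$. For that grid, $W_\alpha(s)=MW(s)$. The other merges $j$ with the unoccupied index $j+1$. For that grid, $W_\alpha(s)=W_0(s)$. This proves the identity, and hence $\mathbb E\,\Xi=\gamma P(MW-MU)=TW-TU$.

Finally, $|o_\alpha^F|\le w/2$ gives $|\Xi|\le48w$. □

## D Sample-Complexity Proofs

### D.1 Confidence Bounds and the Stage Invariant

We use the following bounds from Maurer & Pontil (2009, Theorems 3 and 10). Take $n\ge2$ i.i.d. observations in an interval of length $b$, with mean $\mu$ and variance $\sigma^2$. With probability at least $1-4e^{-L}$,
$$|\bar x-\mu|\le\sigma\sqrt{2L/n}+\frac{bL}{3n},\qquad|\hat\sigma-\sigma|\le b\sqrt{2L/(n-1)}.$$
On this event,
$$0\le\mathrm{UCB}_b-\mu\le3\sigma\sqrt{L/n}+8bL/n. \tag{7}$$

We show by induction that each stage starts with
$$TQ_0\le Q_0\le\min\{H,\ Q^*+u\}. \tag{8}$$
This holds in the first stage. The lattice condition (1) always holds, because $H$ is a multiple of the first $h$, and $h$ is halved between stages.

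Apply (7) to each estimate, conditionally on the past and up to the first failure. There are at most $dRK$ estimates, so all succeed with probability at least $1-\delta$. From now on we fix a stage satisfying (8) in which all estimates succeed, and we regard its tables as deterministic.

Write $e_k=Y_k-TQ_k$. If $\sigma_0^2(i)$ is the variance of the target at $Q_0$, then
$$0\le e_0\le3\sigma_0\sqrt{L/n_0}+8HL/n_0. \tag{9}$$
For a probe, let $\sigma^2(i)$ be the variance of $\gamma\phi_p(s)$ over $p$ and $s\sim P(\cdot\mid i)$. Proposition 3.1 and (7) give
$$0\le\mathrm{Probe}(U,W,\ell)-(TW-TU)\le3\sigma\sqrt{L/(\kappa\ell)}+10hL/\kappa. \tag{10}$$

The error $e_k$ is $e_0$ plus a sum of probe errors, so $e_k\ge0$. A coordinate that moves in round $k$ lands at or above $Y_k\ge TQ_k$. By induction, $Q_{k+1}\ge TQ_k\ge TQ_{k+1}$. Thus every $Q_k$ is a supersolution, and $Q^*\le Q_k\le H$. It remains to prove $Q_K\le Q^*+u/2$.

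### D.2 The Initial Estimate

Add a cemetery coordinate at which all tables vanish. A *jump* from coordinate $i$ goes to the cemetery with probability $1-\gamma$. Otherwise it draws $s\sim P(\cdot\mid i)$ and selects some action at $s$.

Consider any chain that, at each step and depending on its past, either stays in place or jumps. The cemetery is absorbing. The expected number of jumps is at most $H$.

**Lemma D.1.** *For every such chain, the expected sum of $e_0$ over the coordinates from which it jumps is at most $u/8$. This also holds with noisy rewards.*

*Proof.* Let $v$ and $v'$ be the values of $MQ_0$ at two consecutive states of the chain. They lie in $[0,H]$. At a jump from $i$, conditionally on the past,
$$\mathbb Ev'=\gamma PMQ_0(i)\le TQ_0(i)\le Q_0(i)\le v.$$
Take expectations in the identity
$$(v'-v)^2=(H-v')^2-(H-v)^2-2(H-v)(v-v')$$
and sum over steps. This gives $\mathbb E\sum(v'-v)^2\le H^2$.

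At a jump, the variance of $\gamma MQ_0(s)$ is at most the conditional mean of $(v'-v)^2$. Reward noise adds at most $1/2$ to the standard deviation. By Cauchy–Schwarz, the expected sum of $\sigma_0$ over jumps is at most $H^{3/2}+H/2\le1.5H^{3/2}$. By (9) and $u\le H$, the expected sum of $e_0$ is at most
$$\frac{4.5u}{40}+\frac{u^2}{200H}\le\frac u8.\qquad\square$$

### D.3 The Backward Chain

Let $\pi_k$ be greedy for $Q_k$, and fix a coordinate $i_K$. For $k=K-1,\dots,0$, generate $i_k$ from $i_{k+1}$ as follows, unless the chain is already at the cemetery.

- If coordinate $i_{k+1}$ moved in round $k$, the chain *waits*: $i_k=i_{k+1}$.
- Otherwise it jumps, selecting the next action by $\pi_k$.

Let $\chi_k$ indicate a jump at this step, and let $\mathbb E_k$ denote expectation given $i_{k+1}$. For a set of rounds $B$, define
$$\mathcal E_B=\mathbb E\sum_{k\in B}\chi_k\big(e_k(i_{k+1})+h\big).$$
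Write $\mathcal E$ when $B$ contains all rounds.

For a supersolution $X$, define its action gap and its slack by
$$\Gamma_k^X(s)=MX(s)-X(s,\pi_k(s)),\qquad \Delta_k^X=\mathbb E_k\big[X(i_{k+1})-\chi_kr(i_{k+1})-X(i_k)\big].$$
The slack is zero unless the chain jumps. At a jump from $i$,
$$\Delta_k^X=(X-TX)(i)+\gamma P\Gamma_k^X(i)\ \ge\ \gamma P\Gamma_k^X(i)\ \ge\ 0. \tag{11}$$

Similarly, let
$$\omega_k=\mathbb E_k\big[Q_{k+1}(i_{k+1})-\chi_kr(i_{k+1})-Q_k(i_k)\big].$$
At a wait, $\omega_k=-h$. At a jump from $i$, we have $m_k(i)<h$, so
$$\omega_k=(Q_k-TQ_k)(i)=m_k(i)+e_k(i)\le h+e_k(i).$$
For $0\le a\le b\le K$, telescoping gives
$$\mathbb E\sum_{k=a}^{b-1}\Delta_k^X=\mathbb E(X-Q_b)(i_b)-\mathbb E(X-Q_a)(i_a)+\mathbb E\sum_{k=a}^{b-1}\omega_k. \tag{12}$$

**Lemma D.2 (Error representation).** $(Q_K-Q^*)(i_K)\le\mathcal E+Hh$.

*Proof.* Apply (12) with $X=Q^*$, $a=0$, and $b=K$. By (8) and (11),
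$$(Q_K-Q^*)(i_K)\le u\,\mathbb P(\text{the chain survives})-h\,\mathbb E[\#\text{waits}]+\mathcal E .$$
A surviving chain makes $K=u/h$ waits and jumps in total. The first two terms therefore sum to at most $h\,\mathbb E[\#\text{jumps}]\le Hh$. □

### D.4 Cumulative Variance Budget

Consider the probe made in round $a$, with length $\ell$, so that $U=Q_{a-\ell}$ and $W=Q_a$. Its result enters $Y_k$ exactly for $k\in B=[a,a+\ell)$, and $a+\ell\le K$. Put $\zeta=\ell h$.

**Lemma D.3.** $\displaystyle\mathbb E\sum_{k\in B}\chi_k\sigma^2(i_{k+1})\le26\zeta^2+16\zeta\,\mathcal E_B.$

*Proof.* We bound the total slack, and then bound two sources of variance by it.

*Total slack.* We have $U,W\ge Q_a$, $U-Q_{a+\ell}\le2\zeta$, and $W-Q_{a+\ell}\le\zeta$. Applying (12) to $U$ and to $W$ gives
$$\Sigma:=\mathbb E\sum_{k\in B}(\Delta_k^U+\Delta_k^W)\le3\zeta+2\mathcal E_B. \tag{13}$$

*Variation along the chain.* Write $Z_k=Z(i_k)\in[0,\zeta]$. Then $\mathbb E_k[Z_{k+1}-Z_k]=\Delta_k^U-\Delta_k^W$. Sum the identity
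$$(Z_k-Z_{k+1})^2=Z_k^2-Z_{k+1}^2+2Z_{k+1}(Z_{k+1}-Z_k)$$
over $B$ and take expectations. This gives
$$\mathbb E\sum_{k\in B}(Z_k-Z_{k+1})^2\le\zeta^2+2\zeta\Sigma. \tag{14}$$

*Disagreement between actions.* Fix $s$ and write $z_k(s)=Z(s,\pi_k(s))$. The function
$$\lambda\mapsto M(W+\lambda Z)(s)-(W+\lambda Z)(s,\pi_k(s))$$
is convex and nonnegative on $[0,1]$. Its total variation is thus at most the sum of its endpoint values, $\Gamma_k^W(s)+\Gamma_k^U(s)$.

This function has the subgradient $\phi_p(s)-z_k(s)$ at $p/q$. Its variation on the cell $[(p-1)/q,(p+1)/q]$ is therefore at least $|\phi_p(s)-z_k(s)|/q$. Summing over the $q/2$ cells and using $|\phi_p-z_k|\le\zeta$ yields
$$\mathbb E_p\big(\phi_p(s)-z_k(s)\big)^2\le2\zeta\big(\Gamma_k^U(s)+\Gamma_k^W(s)\big). \tag{15}$$

*Combining the bounds.* At a jump from $i=i_{k+1}$, (15) and (11) give
$$\begin{aligned}\sigma^2(i)&\le\gamma^2\,\mathbb E_{p,s}\big(\phi_p(s)-Z(i)\big)^2\\&\le2\gamma\,\mathbb E_{p,s}\big(\phi_p(s)-z_k(s)\big)^2+2\gamma\,\mathbb E_s\big(z_k(s)-Z(i)\big)^2\\&\le4\zeta(\Delta_k^U+\Delta_k^W)+2\,\mathbb E_k(Z_k-Z_{k+1})^2 .\end{aligned}$$
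By (14), the expected sum over $B$ is at most $2\zeta^2+8\zeta\Sigma$. Now apply (13). □

### D.5 Proof of Theorem 4.1

Fix one of the $J$ lengths $\ell\in\{1,2,\dots,K/2\}$. There are $K/(2\ell)$ probes of this length, and their sets $B$ are disjoint. Their bounds from Lemma D.3 sum to at most
$$13\ell hu+16\ell h\mathcal E\le16\ell h(u+\mathcal E).$$
The expected number of jumps is at most $H$. By (10) and Cauchy–Schwarz, these probes contribute at most
$$12\sqrt{LHh(u+\mathcal E)/\kappa}+10HhL/\kappa$$
to $\mathcal E$. Sum over the $J$ lengths and use $\kappa\ge144J^2L$. All probes together contribute at most
$$\sqrt{Hh(u+\mathcal E)}+Hh\le\frac{u+\mathcal E}8+3Hh .$$

The initial estimate contributes at most $u/8$ by Lemma D.1. The term $h$ in the definition of $\mathcal E$ contributes at most $Hh$. Since $Hh\le u/32$,
$$\mathcal E\le\frac u4+\frac{\mathcal E}8+4Hh\le\frac{3u}8+\frac{\mathcal E}8 .$$
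As $\mathcal E$ is finite, $\mathcal E\le3u/7$. Lemma D.2 gives
$$(Q_K-Q^*)(i_K)\le\frac{3u}7+\frac u{32}<\frac u2 .$$
The coordinate $i_K$ was arbitrary, so (8) holds for the next stage. After $R$ stages, $0\le\hat Q-Q^*\le\varepsilon$. Every played table is either zero or a convex combination of checkpoints, so it lies in $[0,H]^d$.

A stage takes $n_0+\kappa JK/2$ steps. The values of $u$ decrease geometrically and all exceed $\varepsilon$, which gives the stated bound on $N$. Its second term is $\tilde O(H)$, and $H\le H^3/\varepsilon^2$.

After round $k$, a coordinate needs $(Q_a,Y_a)$ only for the indices $a$ obtained by clearing some number of the lowest binary digits of $k$. There are at most $J+1$ such indices. All remaining state has constant size. □

### D.6 Proof of Theorem 4.2

By Proposition 3.2 and Hoeffding's inequality, each coarse probe overestimates $TW-TU$ by an amount in $[0,h/J]$, except with probability $2e^{-L}$. Each $Y_k$ contains at most $J$ probes, under either choice of $\ell$. The argument of Appendix D.1 therefore applies. With probability at least $1-\delta$, in each stage satisfying (8), all $Q_k$ are supersolutions and
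$$0\le e_k\le e_0+h .$$

We claim that $Q_K-TQ_K\le e_0+3h$. If a coordinate moved in every round, then at that coordinate $Q_K=Q_0-u\le Q^*\le TQ_K$. Otherwise, let $k$ be the last round in which it did not move. At that coordinate,
$$Q_K=Q_k-(K-1-k)h,\qquad Q_k\le TQ_k+e_k+h,\qquad TQ_k\le TQ_K+(K-k)h .$$
Combining these proves the claim.

Let $\pi$ be greedy for $Q_K$, with action-value table $Q^\pi$. Then $Q_K-Q^\pi$ is the expected sum of $Q_K-TQ_K$ along the chain that always jumps and follows $\pi$. Lemma D.1 gives
$$Q_K-Q^\pi\le u/8+3Hh<u/2 .$$
Since $Q^\pi\le Q^*\le Q_K$, the invariant (8) passes to the next stage. Moreover,
$$MQ^*(s)\le Q_K(s,\pi(s))\le Q^\pi(s,\pi(s))+u/2 .$$
In the last stage $u/2\le\varepsilon$, which proves both accuracy claims. Every played table is within $2w\le16+2u$ of a checkpoint, so it is $O(H)$ in absolute value.

A probe of length $\ell$ takes $O(J^2L(h^{-2}+\ell^2))$ steps. With dyadic lengths, the sum of $\ell^2$ over a stage is at most $K^2$, so a stage takes $\tilde O(H^3/u^2+H^2)$ steps. With $\ell=k$, that sum is at most $K^3$, and the only stored checkpoint is $(Q_0,Y_0)$. Summing over stages proves both step bounds. □
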